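# Learning Bayesian Networks from Data with Bounded Memory: A Tight Trade-off between Records and Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much data is needed to learn a Bayesian network when only $M$ bits can be kept in memory. Consider $N$ ordered binary variables, each with at most $d$ parents, where every arc carries at least $\varepsilon$ conditional mutual information. For every $M$ large enough to hold the network, the number of records necessary and sufficient in one sweep is, up to logarithmic factors,

$$\frac1\varepsilon\left(1+\frac{N^{d+1}}{M+(\varepsilon M)^{d+1}}\right).$$

The two terms in the denominator correspond to filling the memory with contingency tables and filling it with raw columns. The lower bound shows that no other use of memory does substantially better, even with unlimited computation. The same formula governs learning Markov blankets without an ordering, and learning the distribution itself. For repeated sweeps over one database, we obtain a tight bound when $\varepsilon\le N^{-d}$.

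**Keywords:** Bayesian networks, structure learning, mutual information, data streams, memory–sample trade-offs, lower bounds

## 1 Introduction

Algorithms that learn Bayesian networks by dependency analysis are usually compared by the number of conditional independence (CI) tests they perform. Cheng *et al.* [2002] explain why they use this measure: each test sweeps through the database, and database access took over 95% of their running time. They also observe that one sweep can serve several tests at the price of more memory. The number of tests is therefore a proxy for the amount of data that must be read with a given memory. As a proxy, it leaves several problems open:

- *Other uses of memory.* A learner may keep raw records, random projections, a fitted model or any other summary. A lower bound on the number of CI tests does not constrain such a learner.
- *The role of the threshold.* Weak arcs take many records to detect, which makes raw data expensive to store. The best use of memory should depend on the threshold $\varepsilon$, but a count of tests ignores it.
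- *Limits of communication arguments.* Tight memory bounds for detecting correlations have been derived from bounds on total communication. These cannot charge for more than about $N/\varepsilon$ bits, because that many bits describe a sufficient sample.

We resolve these problems for learners that read each record once. With $M$ bits one can maintain about $M$ small contingency tables. One can instead store about $1/\varepsilon$ entries from each of $\varepsilon M$ columns, and examine all $(\varepsilon M)^{d+1}$ families within those columns. Our main result is that **the better of these two methods is optimal, up to logarithmic factors, for every memory size and threshold**. The main work is the lower bound. It requires showing that faint evidence about many families cannot be accumulated over time.

Section 2 defines the model. Section 3 gives the algorithm. Sections 4 and 5 give the lower bounds for one sweep and for many sweeps, and Section 6 discusses their consequences. Section 7 reviews related work, and Section 8 lists what remains open. All proofs are in Appendix A.

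Our results count records and bits. The lower bounds place no limit on running time, while the algorithm runs in time polynomial in $N$ and $1/\varepsilon$ for fixed $d$.

## 2 Learning Bayesian Networks with Bounded Memory

### 2.1 The Learner

A database consists of $m$ records drawn independently from a distribution $P$ on $\{-1,1\}^N$. We identify nodes, variables and columns. Entropy $H$, mutual information $I$ and Kullback–Leibler divergence $\mathrm{KL}$ are measured in nats.

**Definition 1:** *Learner.* An **$(m,M,p)$-learner** reads the $m$ records in order, $p$ times. Between records it is in one of at most $2^M$ states. Its next state is an arbitrary function of its present state, the whole current record, the time and its random coins. Its output is a function of its final state and its coins. The coins are not charged to memory. □

### 2.2 Input, Output and Assumptions

In each task below, every node $v$ has a known set $\mathrm{Pool}(v)$ of other nodes. It also has an unknown subset $\mathrm{Pa}(v)\subseteq\mathrm{Pool}(v)$ of size at most $d$, given which $v$ is independent of the rest of its pool.

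**Definition 2:** *Strength.* The **strength** of $u\in\mathrm{Pa}(v)$ is $I(u,v\mid\mathrm{Pool}(v)\setminus\{u\})$. □

| Task | $\mathrm{Pool}(v)$ | Promise | Required output |
|---|---|---|---|
| **S** (structure) | The predecessors of $v$ in a given ordering | All strengths are at least $\varepsilon$ | All parent sets $\mathrm{Pa}(v)$ |
| **B** (blankets) | All other nodes; no ordering is given | All strengths are at least $\varepsilon$ | All Markov blankets $\mathrm{Pa}(v)$ |
| **D** (distribution) | The predecessors of $v$ in a given ordering | None on strengths | Any distribution $Q$ with $\mathrm{KL}(P\Vert Q)\le\varepsilon N$ |

Table 1: The three tasks

A learner *solves* a task if it succeeds with probability at least $2/3$ on every admissible $P$. We assume throughout that:

1. $d\ge1$ is fixed and $N$ is sufficiently large.
2. $0<\varepsilon\le1/4$ in Tasks S and B, and $0<\varepsilon N\le1/80$ in Task D.
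3. $M\ge c_0N\ln(N/\varepsilon)$ for a suitable constant $c_0=c_0(d)$, so that the memory can hold a network with its tables.

The letter $c$ denotes positive constants that depend only on $d$ and may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide such constants and powers of $\ln(N/\varepsilon)$ with exponents depending only on $d$. We write

$$F=\frac1\varepsilon\left(1+\frac{N^{d+1}}{M+(\varepsilon M)^{d+1}}\right).\tag{2.1}$$

## 3 The Batched Learning Algorithm: *BLA*

### 3.1 Two Kinds of Batches

A *candidate* is a pair $(v,C)$ with $C\subseteq\mathrm{Pool}(v)$ and $|C|\le d$. The algorithm divides the database into segments of $s=\Theta(\varepsilon^{-1}\ln^2(N/\varepsilon))$ records. It scores a candidate by its empirical conditional entropy $\hat H(v\mid C)$ on one segment, and keeps an *incumbent* set $C_v$ for each node. Each segment serves one batch of candidates.

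**Table batches.** Divide the candidates into batches of size $\Theta(M/\ln s)$. Keep a contingency table for each candidate in the batch and for each incumbent. This gives $\tilde O(1+N^{d+1}/M)$ batches.

**Column batches.** Divide the nodes into groups of at most $g=\lfloor M/(cs)\rfloor$ nodes, provided $g\ge1$. A batch is specified by a tuple of $d+1$ groups. It contains the candidates with $v$ in the first group and $C$ in the union of the others. Store the segment's entries in these columns, and in the columns of the first group's incumbents. This takes at most $(2d+1)gs$ bits and gives $\lceil N/g\rceil^{d+1}$ batches.

### 3.2 Actual *BLA* Algorithm

> **subroutine *BLA*** (database, $d$, $\varepsilon$, $M$)
>
> 1. Choose the available kind of batch that gives fewer batches. Set $C_v:=\emptyset$ for all $v$. Reserve the last full segment.
> 2. For each batch, read the next unreserved segment, starting a new sweep if necessary. For each $v$ that has candidates in the batch, let $C$ be its best-scoring candidate. If $\hat H(v\mid C)<\hat H(v\mid C_v)-5\varepsilon/16$, set $C_v:=C$.
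> 3. Read the reserved segment.
>    - Tasks S and B: for each $v$, return those $u\in C_v$ with $\hat H(v\mid C_v\setminus\{u\})-\hat H(v\mid C_v)>\varepsilon/2$.
>    - Task D: return the network with parent sets $C_v$ and add-one estimates of its tables.

Figure 1: The *BLA* algorithm

The margin in Step 2 prevents estimation errors from building up across batches. Appendix A.1 proves:

**Theorem 1:** If $m\ge2s$, then *BLA* solves each of Tasks S, B and D with $M$ bits of memory in $\lceil\tilde O(F)/m\rceil$ sweeps. In particular, one sweep over $\tilde O(F)$ records suffices.

## 4 Lower Bound (one sweep)

### 4.1 Formal Statement

**Theorem 2:** Every $(m,M,1)$-learner that solves Task S, B or D has $m=\tilde\Omega(F)$. This remains true if it need only succeed on strictly positive, DAG-faithful distributions.

Theorems 1 and 2 together show that the one-sweep record complexity of all three tasks is $\tilde\Theta(F)$.

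### 4.2 Overview of the Proof

We hide one family among otherwise independent variables. Its child has correlation $\rho\approx\sqrt\varepsilon$ with the product of its $d$ parents. There are about $N^{d+1}$ places where the family might be.

The usual approach bounds the evidence gained from each segment and adds the bounds. That loses too much here. A learner that stores a few complete records gains a little evidence about *every* family, and the total can be very large. We must show that this evidence is lost when the records are overwritten. The proof has three steps.

1. **Charge the memory to columns.** For any time interval, however long, we divide the information in the state at its end among the columns. Only about $\varepsilon M$ columns can receive about $1/\varepsilon$ bits each. These *heavy* columns contain about $(\varepsilon M)^{d+1}$ families.
2. **Discard faint evidence.** For the remaining families, we count only the evidence above a small level. Its total square over an interval of length $\tau$ is about $\varepsilon\tau M$ at most.
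3. **Use intervals of all dyadic lengths.** Every initial stretch of time is a union of logarithmically many dyadic intervals. The discarded evidence is therefore added only logarithmically many times. A capped likelihood ratio turns this observation into a bound on the probability of success.

## 5 Lower Bound (many sweeps)

**Theorem 3:** Every $(m,M,p)$-learner that solves Task S, B or D satisfies $m=\Omega(1/\varepsilon)$ and

$$p\,m\,M=\tilde\Omega\left(\frac1\varepsilon\min\left\{N^{d+1},\frac N\varepsilon\right\}\right).$$

This remains true on strictly positive, DAG-faithful distributions.

Suppose that $\varepsilon\le N^{-d}$ and $m\ge2s$. Theorems 1 and 3 then show that the optimal number of sweeps is

$$\tilde\Theta\left(1+\frac{N^{d+1}}{\varepsilon mM}\right).\tag{5.1}$$

Up to logarithmic factors, this is the whole range of $\varepsilon$ in which (5.1) holds for all $m$ and $M$. For larger $\varepsilon$, it is violated by a learner that stores $\tilde O(1/\varepsilon)$ complete records.

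## 6 Discussion

### 6.1 Example

The best strategy changes at $M\approx\varepsilon^{-(d+1)/d}$. Below this point, doubling the memory halves the number of records. Above it, doubling the memory divides that number by $2^{d+1}$, until about $1/\varepsilon$ records remain. Table 2 shows the case $d=2$, $\varepsilon=\Theta(1/N)$, which in Task D means constant total error.

| Memory $M$ | $N$ | $N^{3/2}$ | $N^{7/4}$ | $N^2$ |
|---|---|---|---|---|
| Table batches | $N^3$ | $N^{5/2}$ | $N^{9/4}$ | $N^2$ |
| Column batches | $N^4$ | $N^{5/2}$ | $N^{7/4}$ | $N$ |
| Communication bound (Theorem 3) | $N^2$ | $N^{3/2}$ | $N^{5/4}$ | $N$ |
| **Optimum (Theorems 1 and 2)** | $N^3$ | $N^{5/2}$ | $N^{7/4}$ | $N$ |

Table 2: Records in one sweep, with logarithmic factors omitted

### 6.2 The Cost of Drafting

Cheng *et al.* [2002] found that most of their tests were spent on the initial draft, which is essentially the tree of Chow and Liu [1968]. For $d=1$, Task D always lies in the range of (5.1). Learning an ordered tree to total divergence $\gamma\le1/80$ therefore takes $\tilde\Theta(1+N^3/(\gamma mM))$ sweeps. With $\tilde O(N/\gamma)$ records, every learner needs $pM=\tilde\Omega(N^2)$, which is the cost of tabulating all pairs. The lower bound also applies when no ordering is given.

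### 6.3 Faithfulness

For $d=1$, the hard networks for Tasks S and B have at most one arc. They are monotone DAG-faithful in the sense of Cheng *et al.*, and every nonzero test value exceeds $\varepsilon$.

For $d\ge2$, the hard networks can be made faithful, but their pairwise dependences lie below the threshold. Theorem 2 is thus consistent with the $O(N^2)$ tests of the ordered algorithm of Cheng *et al.*, whose analysis assumes that every test is answered correctly. It shows that faithfulness and strong arcs together do not give an exponent independent of $d$ once records and bits are counted.

## 7 Related Work

### 7.1 Learning Networks from Large Databases

Moore and Lee [1998] cache counts, and Friedman *et al.* [1999] restrict the candidate parents, in order to reduce data access. Friedman and Goldszmidt [1997] study the compromise between storage and accuracy in sequential structure learning. Hulten and Domingos [2002] read only as many records as each search decision needs. These works give algorithms rather than lower bounds for arbitrary learners. Chickering and Meek [2006] show that monotone DAG faithfulness is highly restrictive; our algorithm does not use it.

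The ingredients of *BLA* are familiar. Column batches are a form of the blocking studied by Hong and Kung [1981]. Bhattacharyya *et al.* [2021] showed that empirical conditional mutual information gives a test with $\tilde O(1/\varepsilon)$ records, and Lemma 1.1 is a variant of that fact.

### 7.2 Lower Bounds from Communication

The closest earlier work is that of Dagan and Shamir [2018], which follows [Shamir, 2014] and [Braverman *et al.*, 2016]. For detecting a correlation of size $\rho$, they show that the product of sweeps, records and memory must be roughly the number of alternatives divided by $\rho^2$, provided $\rho$ is polynomially small.

Theorem 3 is a result of this kind, and its case of very small $\varepsilon$ should be credited to them. Theorem 2 covers all thresholds and includes a regime in which the trade-off is not a product. It can exceed any bound based on total communication by a polynomial factor.

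### 7.3 Lower Bounds from Branching Programs

Raz [2016; 2017] introduced direct methods for proving memory–sample lower bounds. They were extended to sparse parities [Kol *et al.*, 2017], to general extractors [Garg *et al.*, 2018] and to a constant number of passes [Lyu *et al.*, 2023]. Our capped likelihood ratio is related to the truncation of computation paths in that work. Those bounds have unspecified constants in the exponent of the sample size, and so do not determine the trade-off at fixed sparsity.

For labels with bias $\rho$, Garg *et al.* [2021] prove memory bounds proportional to $1/\rho$, and conjecture a dependence of $1/\rho^2$ for parity learning. Proposition 2.2 obtains the $1/\rho^2$ dependence for parities of fixed size, together with the exact exponents. To our knowledge this is new, even for pairs. It does not settle their conjecture for dense parities.

Two other techniques are borrowed. Treating marginals as linear in one column is used in lower bounds for contingency tables and their sketches [Kasiviswanathan *et al.*, 2010; Liberty *et al.*, 2016]. Lemma 2.1 uses Maurey's sampling argument, as do proofs of the restricted isometry property [Rudelson and Vershynin, 2008; Haviv and Regev, 2016]. Here it is adapted to weights that depend on earlier records.

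## 8 Future Work and Conclusion

### 8.1 Future Work

1. For several sweeps and $\varepsilon\gg N^{-d}$, Theorems 1 and 3 leave a gap. The proof of Theorem 2 does not extend directly, because a state in the second sweep can depend on records that lie ahead of it.
2. If every low-order test between adjacent nodes is promised to exceed $\varepsilon$, our lower bounds apply only in their $d=1$ form. The exact trade-off under this stronger promise is open.
3. Without an ordering, our lower bounds still apply, but we have a matching algorithm only for Markov blankets.

### 8.2 Conclusion

In one sweep, $M$ bits of memory allow a learner to examine about $M+(\varepsilon M)^{d+1}$ candidate families for every $1/\varepsilon$ records. Contingency tables attain the first term and stored columns attain the second. No other summary of the data improves on them by more than logarithmic factors.

## Appendix A: Proofs

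### A.1 Correctness and Complexity of *BLA* (Theorem 1)

Let $\Delta_v(C)=H(v\mid C)-H(v\mid\mathrm{Pool}(v))\ge0$. This is zero when $C\supseteq\mathrm{Pa}(v)$. If $C$ omits some $u\in\mathrm{Pa}(v)$, it is at least the strength of $u$, since $H(v\mid C)\ge H(v\mid\mathrm{Pool}(v)\setminus\{u\})$.

On a given segment, let $\hat\Delta_v(C)$ be $\hat H(v\mid C)$ minus the empirical mean of $-\ln P(v\mid\mathrm{Pool}(v))$. The subtracted term does not depend on $C$, so differences of scores equal differences of $\hat\Delta_v$.

**Lemma 1.1:** With probability at least $9/10$, every candidate on every segment used satisfies

$$|\hat\Delta_v(C)-\Delta_v(C)|\le\Delta_v(C)/4+\varepsilon/32.$$

**Proof:** Fix a candidate and a segment. Put $\Delta=\Delta_v(C)$ and $Z=\ln[P(v\mid\mathrm{Pool}(v))/P(v\mid C)]$. Then

$$\mathbb EZ=\Delta,\qquad \mathbb Ee^{-Z}\le1,\qquad \mathbb Ee^{Z}\le\mathbb E[1/P(v\mid C)]\le2.$$

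For $\ell\ge2$ let $Z'=\min(Z,\ell)$. Except with probability $2se^{-\ell}$, we have $Z'=Z$ throughout the segment. Also $0\le\mathbb E(Z-Z')\le2e^{-\ell}$.

Let $\phi(z)=e^{-z}-1+z$, so that $\mathbb E\phi(Z')\le\mathbb E\phi(Z)\le\Delta$. For $|\lambda|\le1/\ell$ and $z\le\ell$,

$$e^{\lambda z}-1-\lambda z\le2\ell\lambda^2\phi(z).$$

For $z<0$ this follows by comparing power series. For $0\le z\le\ell$, the left side is at most $\lambda^2z^2$, and $\phi(z)\ge z^2/(2+z)$.

Hence $\mathbb Ee^{\lambda Z'}\le\exp(\lambda\mathbb EZ'+2\ell\lambda^2\Delta)$. Apply Chernoff's bound with $\lambda=\pm1/(8\ell)$. Except with probability $2e^{-\ell}$, the empirical mean of $Z'$ is within $\Delta/4+8\ell^2/s$ of $\mathbb EZ'$.

Now $\hat\Delta_v(C)$ is the empirical mean of $Z$ minus the conditional divergence of the empirical table of $v$ given $C$ from the true table. That divergence is nonnegative and at most the joint divergence on $C\cup\{v\}$. By the method of types [Cover and Thomas, 2006], the latter exceeds $(2^{d+1}\ln(s+1)+\ell)/s$ with probability at most $e^{-\ell}$.

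There are $O(N^{d+1})$ candidates, and $O(N^{d+1})$ segments are used. Take $\ell=c\ln(N/\varepsilon)$ and $s=\lceil c\ell^2/\varepsilon\rceil$ with $c$ large, and apply a union bound. □

**Proof of Theorem 1:** Assume the event of Lemma 1.1. It covers all candidates at once, so segments may be reused.

In a batch that contains $(v,\mathrm{Pa}(v))$, the best candidate for $v$ has $\hat\Delta_v\le\varepsilon/32$. After this batch the incumbent therefore has $\hat\Delta_v\le11\varepsilon/32$, which by the lemma implies $\Delta_v\le\varepsilon/2$.

On any later segment, an incumbent with $\Delta_v\le\varepsilon/2$ has $\hat\Delta_v\le21\varepsilon/32$. Any replacement has $\hat\Delta_v<11\varepsilon/32$, and so again $\Delta_v\le\varepsilon/2$. Thus $\Delta_v(C_v)\le\varepsilon/2$ for all $v$ after Step 2.

In Tasks S and B it follows that $C_v\supseteq\mathrm{Pa}(v)$. The difference tested in Step 3 is at most $\varepsilon/16$ if $u\notin\mathrm{Pa}(v)$, and at least $11\varepsilon/16$ otherwise. The output is therefore correct.

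In Task D, $\mathrm{KL}(P\Vert Q)$ equals $\sum_v\Delta_v(C_v)\le\varepsilon N/2$ plus the conditional divergences of the estimated tables. A binomial variable $Y$ with parameters $(r,\pi)$ satisfies $\mathbb E[1/(Y+1)]\le1/((r+1)\pi)$. With Jensen's inequality, this bounds the expected divergence of an add-one estimate from $r$ observations of a bit by $\ln\frac{r+2}{r+1}\le\frac1{r+1}$.

The reserved segment is independent of the sets $C_v$. Applying the same binomial inequality to the counts of parent configurations bounds the expected error of each table by $2^d/(s+1)$. By Markov's inequality, the total is at most $\varepsilon N/2$ with probability at least $9/10$.

Finally, the smaller of the two batch counts is $\tilde O(\varepsilon F)$. This includes the case $g=0$, in which $\varepsilon M=\tilde O(1)$. Each sweep serves $\lfloor m/s\rfloor-1=\Omega(m/s)$ batches. The incumbents and their tables fit in memory by Assumption 3. □

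### A.2 Reduction to Detecting One Family

Put $k=d+1$. Take disjoint groups of columns $J_1,\dots,J_k$, each of size $n\ge2$. A *family* $S$ consists of one column from each group. There are $K=n^k$ families. Write $\chi_S(x)=\prod_{j\in S}x_j$.

Let $P_0$ be the uniform distribution on these columns. For $0<\rho<1$, let $P_S$ have density $1+\rho\chi_S$ with respect to $P_0$. For a deterministic learner, let $\mathrm{TV}_S$ be the total variation distance between the laws of its final state under $P_S$ and under $P_0$. Call the learner a **detector** if

$$\frac1K\sum_S\mathrm{TV}_S\ge\frac13.$$

Since $\mathrm{KL}(P_S\Vert P_0)\le\rho^2$, Pinsker's inequality shows that every detector has

$$m\ge\frac{2}{9\rho^2}.\tag{A.1}$$

**Proposition 2.1:** An $(m,M,p)$-learner that solves one of the three tasks, even if only on strictly positive DAG-faithful distributions, yields a detector with the same $m,M,p$, with $n=\Theta(N)$ and $\rho^2=\Theta(\varepsilon)$.

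**Proof:** It suffices to obtain average distance at least $1/3$ for the pair (coins, final state). Some fixed value of the coins then gives a detector. In both constructions, leftover nodes are independent uniform bits.

*Tasks S and B.* Take $n=\lfloor N/k\rfloor$ and $\rho^2=2\varepsilon$, and order $J_k$ last. Then $P_0$ is the empty network. In $P_S$, the member of $S$ in $J_k$ has the other $d$ members as its parents. Each member's blanket is the rest of $S$. In both tasks, every strength equals the divergence of a bit with mean $\rho$ from a uniform bit, which is strictly greater than $\rho^2/2=\varepsilon$. The output is empty with probability at least $2/3$ under $P_0$, and at most $1/3$ under each $P_S$.

*Task D.* Take $n=\lfloor N/(d+2)\rfloor$ and $\rho^2=640\varepsilon N/n\le8/n$. Use $d$ groups of $n$ uniform parent nodes, followed by $2n-1$ child nodes. A *configuration* $\theta$ is a set of at most $n$ families with distinct children, each having one parent from each group. In $P_\theta$, the child of each such family has conditional mean $\rho$ times the product of its parents. The other children are uniform.

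Write $\mathrm{Hel}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and recall that $\mathrm{Hel}^2\le\mathrm{KL}$. Let $r=|\theta\setminus\theta'|$. Given the parent nodes, the children are independent under both $P_\theta$ and $P_{\theta'}$. Among the $r$ children of $\theta\setminus\theta'$, let $r'$ be the number whose two conditional means differ by at least $\rho$. Then $\mathbb Er'\ge r/2$.

Each of these $r'$ children contributes a factor of at most $1-\rho^2/8$ to the conditional Hellinger affinity. Since $r'\rho^2/8\le1$,

$$\mathrm{Hel}^2(P_\theta,P_{\theta'})\ge2\,\mathbb E\big[1-e^{-r'\rho^2/8}\big]\ge r\rho^2/16.$$

Decode the output $Q$ as a configuration $\hat\theta$ that minimizes $\mathrm{Hel}(P_{\hat\theta},Q)$. If $\mathrm{Hel}^2(P_\theta,Q)\le\varepsilon N$, the triangle inequality gives $\mathrm{Hel}^2(P_\theta,P_{\hat\theta})\le4\varepsilon N$. Hence $|\theta\setminus\hat\theta|\le n/10$.

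Choose $\theta$ uniformly among the configurations of size $n$. Choose $S$ uniformly in $\theta$, and let $\theta^-=\theta\setminus\{S\}$. Given $\theta^-$, the family $S$ is uniform over the $K$ families whose child is among the $n$ unused children.

On data from $P_\theta$, we have $\Pr(S\in\hat\theta)\ge\frac23\cdot\frac9{10}$. On data from $P_{\theta^-}$, the configuration $\hat\theta$ is independent of $S$ given $\theta^-$, so $\Pr(S\in\hat\theta)\le n/K\le1/n$. Fix a value of $\theta^-$ for which the difference is at least $1/3$, and let $J_k$ be its unused children. The detector extends each record by generating the used children from its coins, identically in every sweep. This turns $P_0$ into $P_{\theta^-}$ and $P_S$ into $P_{\theta^-\cup\{S\}}$.

*Faithfulness.* For any DAG, the unfaithful choices of tables have Lebesgue measure zero [Meek, 1995]. Each network above is therefore a limit of strictly positive faithful networks on the same DAG. In Tasks S and B, their strengths eventually exceed $\varepsilon$. The law of the output varies continuously with $P$ in total variation. The guarantees used above, namely correct output or $\mathrm{Hel}^2\le\varepsilon N$ with probability at least $2/3$, thus pass to the limit. □

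### A.3 The Evidence from One Interval

From now on, probabilities refer to independent uniform records $X_1,\dots,X_m$ unless stated otherwise. Put $L=\ln(2nm)$ and $q=\lfloor\log_2m\rfloor+1\le cL$.

Fix an interval $W\subseteq\{1,\dots,m\}$ of length $\tau$. For $t\in W$, let the weights $u_{t-1,S}\in[0,2]$ be any functions of $X_1,\dots,X_{t-1}$. Define vectors $\xi_t\in\mathbb R^K$ by

$$\xi_{t,S}=\rho\,u_{t-1,S}\,\chi_S(X_t).$$

**Lemma 2.1:** There is an event $\mathcal E$ of probability at most $1/(16Km^2)$ outside which

$$\sum_{t\in W}\langle a,\xi_t\rangle^2\le c\rho^2L^3\big(\tau\|a\|_2^2+\|a\|_1^2\big)\quad\text{for all }a\in\mathbb R^K,\tag{A.2}$$

$$\Big|\sum_{t\in W}\xi_{t,S}\Big|\le c\rho\sqrt{\tau L}\quad\text{for all }S.\tag{A.3}$$

**Proof:** Let $\beta=1/(32Km^2)$. Azuma's inequality and a union bound give (A.3) except with probability $\beta$.

For (A.2), let $\psi_t(x)$ be the vector with entries $u_{t-1,S}\chi_S(x)/2$, so that $\xi_t=2\rho\,\psi_t(X_t)$. Its entries lie in $[-1,1]$. The characters $\chi_S$ are orthonormal, so for fixed weights and uniform $x$,

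$$\mathbb E_x\langle a,\psi_t(x)\rangle^2\le\|a\|_2^2.\tag{A.4}$$

For each $\alpha\in\{2^{-1},\dots,2^{-q}\}$, put $r=\lceil32\alpha^{-2}\ln(4m)\rceil$. Let $\mathcal Z_\alpha$ be the set of averages of $r$ signed standard basis vectors. It has at most $(2K)^r$ members. For $z\in\mathcal Z_\alpha$, define

$$Y(z)=\#\{t\in W:|\langle z,\psi_t(X_t)\rangle|>\alpha/2\},\qquad \pi_t(z)=\Pr_x\big(|\langle z,\psi_t(x)\rangle|>\alpha/2\big).$$

Here $\pi_t(z)$ is the conditional probability, given the earlier records, that time $t$ is counted in $Y(z)$. Since $1+(e-1)\pi\le e^{2\pi}$, successive conditioning gives $\mathbb E\exp(Y(z)-2\sum_t\pi_t(z))\le1$. By Markov's inequality and a union bound, except with probability $\beta$, all $\alpha$ and all $z\in\mathcal Z_\alpha$ satisfy

$$Y(z)\le2\sum_t\pi_t(z)+r\ln(2K)+\ln(q/\beta)\le2\sum_t\pi_t(z)+cL^2/\alpha^2.\tag{A.5}$$

Fix records for which (A.5) holds, and fix $a$ with $\|a\|_1=1$. Draw $z\in\mathcal Z_\alpha$ by averaging $r$ independent vectors, each equal to $\mathrm{sign}(a_S)e_S$ with probability $|a_S|$. For any fixed $\psi\in[-1,1]^K$, Hoeffding's inequality gives

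$$\Pr_z\big(|\langle z-a,\psi\rangle|>\alpha/4\big)\le2e^{-r\alpha^2/32}\le\frac1{2m}.$$

Let $Y_\alpha$ be the number of $t\in W$ with $|\langle a,\psi_t(X_t)\rangle|>\alpha$. The last inequality gives $\mathbb E_zY(z)\ge Y_\alpha/2$. Together with (A.4) and Markov's inequality, it also gives

$$\mathbb E_z\pi_t(z)\le16\|a\|_2^2/\alpha^2+1/(2m).$$

Averaging (A.5) over $z$ therefore yields $\alpha^2Y_\alpha\le64\tau\|a\|_2^2+cL^2$.

In $\sum_t\langle a,\psi_t(X_t)\rangle^2$, the inner products with absolute value in $(\alpha,2\alpha]$ contribute at most $4\alpha^2Y_\alpha$. Those with absolute value at most $2^{-q}$ contribute at most 1 in total. Summing over the $q$ values of $\alpha$ and rescaling $a$ proves (A.2). □

For an event $A$ of positive probability, define

$$D(A)=\mathbb E\Big[\sum_{t\in W}\xi_t\,\Big|\,A\Big],\qquad h(A)=\ln\frac1{\Pr(A)}.$$

Call $A$ **typical** if $\Pr(\mathcal E\mid A)\le1/(4m)$. In any partition of the sample space, the atypical cells have total probability at most $1/(4Km)$. Since always $\|D(A)\|_2^2\le4\rho^2\tau^2K$, these cells satisfy

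$$\sum_{A\text{ atypical}}\Pr(A)\,\|D(A)\|_2^2\le\rho^2\tau.\tag{A.6}$$

**Lemma 2.2:** Let $A$ be typical, and write $D=D(A)$ and $h=h(A)$. For every $\delta>0$,

$$\sum_S(D_S-\delta)_+^2\le c\rho^2\tau\Big[L^3h+L\big(L^3\rho^2h/\delta^2\big)^k\Big].\tag{A.7}$$

Moreover,

$$\sum_SD_S^2\le c\rho^2L^3(\tau+n^{k-1})\,h.\tag{A.8}$$

**Proof:** The left sides of (A.2) and (A.3) never exceed $4\rho^2\tau\|a\|_1^2$ and $2\rho\tau$, respectively. Since $A$ is typical, there is a number $G=cL^3$ such that

$$\mathbb E\Big[\sum_{t\in W}\langle a,\xi_t\rangle^2\,\Big|\,A\Big]\le\rho^2G\big(\tau\|a\|_2^2+\|a\|_1^2\big)\quad\text{for all }a.\tag{A.9}$$

For the same reason, $|D_S|\le c\rho\sqrt{\tau L}$ for all $S$.

*Charging information to columns.* Fix a group $J_i$. List all the bits of the database record by record, placing the columns of $J_i$ last within each record. For $j\in J_i$, let $\mu_{t,j}$ be the conditional mean of $X_{t,j}$ given $A$ and all earlier bits in this list. Put

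$$h_j=\mathbb E\Big[\sum_{t\in W}\mu_{t,j}^2\,\Big|\,A\Big].$$

The law of the database given $A$ has divergence $h$ from the uniform law. A bit with mean $\mu$ has divergence at least $\mu^2/2$ from a uniform bit. The chain rule therefore gives

$$\sum_{j\in J_i}h_j\le2h.\tag{A.10}$$

Doing this for each group, with its own list, defines $h_j$ for every column.

Suppose that $a$ is supported on families containing column $j$. Then $\langle a,\xi_t\rangle=X_{t,j}f_t$, where $f_t$ depends only on earlier records and on the other groups in record $t$. All those bits precede $X_{t,j}$ in the list for $j$'s group. Consequently

$$\langle a,D\rangle=\mathbb E\Big[\sum_{t\in W}\mu_{t,j}f_t\,\Big|\,A\Big].$$

Since $f_t^2=\langle a,\xi_t\rangle^2$, the Cauchy–Schwarz inequality and (A.9) give

$$\langle a,D\rangle\le\rho\sqrt{Gh_j}\,\big(\sqrt\tau\,\|a\|_2+\|a\|_1\big).\tag{A.11}$$

*Proof of (A.7).* Call column $j$ **heavy** if $\rho^2Gh_j>\delta^2$, and **light** otherwise. By (A.10), each group has at most $2\rho^2Gh/\delta^2$ heavy columns. So at most $(2\rho^2Gh/\delta^2)^k$ families consist entirely of heavy columns. Each contributes at most $c\rho^2\tau L$, which accounts for the second term of (A.7).

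Assign every other family to one of its light columns. For a light column $j$, let $a_S=(D_S-\delta)_+$ on the families assigned to $j$, and $a_S=0$ elsewhere. This vector is fixed once $A$ is fixed. By (A.11) and lightness,

$$\|a\|_2^2+\delta\|a\|_1=\langle a,D\rangle\le\rho\sqrt{Gh_j\tau}\,\|a\|_2+\delta\|a\|_1.$$

The $\ell_1$ terms cancel, leaving $\|a\|_2^2\le\rho^2Gh_j\tau$. Summing over $j$ and using (A.10) gives the first term of (A.7).

*Proof of (A.8).* For $j\in J_k$, let $a$ be the restriction of $D$ to the $n^{k-1}$ families containing $j$. Then $\langle a,D\rangle=\|a\|_2^2$ and $\|a\|_1\le n^{(k-1)/2}\|a\|_2$. So (A.11) gives $\|a\|_2^2\le2\rho^2Gh_j(\tau+n^{k-1})$. Sum over $j\in J_k$. □

### A.4 Proof of Theorem 2

**Proposition 2.2:** Every deterministic $(m,M,1)$-learner with $M\ge1$ satisfies

$$\frac1K\sum_S\mathrm{TV}_S\le\frac16+cL^{5k+3}\,\frac{m\rho^2\big(M+(\rho^2M)^k\big)}{K}.$$

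Let $V_t$ be the state after $t$ records. If $Y$ is a function of $X_1,\dots,X_r$ and $r\le t$, then

$$\mathbb E[Y\mid V_t]=\mathbb E\big[\mathbb E[Y\mid V_r]\,\big|\,V_t\big].\tag{A.12}$$

This holds because $V_t$ is a function of $V_r$ and of records independent of $X_1,\dots,X_r$.

For each family $S$, define a capped likelihood ratio by $u_{0,S}=1$ and

$$\tilde u_{t,S}=\mathbb E\big[u_{t-1,S}\,(1+\rho\chi_S(X_t))\,\big|\,V_t\big],\qquad u_{t,S}=\min\{\tilde u_{t,S},\,7/6\}.$$

These weights lie in $[0,2]$, and $u_{t,S}$ is a function of $V_t$. We use them to define $\xi_t$ as in Appendix A.3.

A *dyadic interval* is an interval of integers $(j2^i,(j+1)2^i]$ contained in $(0,m]$. There are $q$ possible lengths. For a dyadic interval $W$ with last element $r$, put

$$D_W=\mathbb E\Big[\sum_{t\in W}\xi_t\,\Big|\,V_r\Big].$$

Set $\delta=1/(12q)$.

**Lemma 2.3:** For every family $S$,

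$$\mathrm{TV}_S\le\frac16+6q\sum_{W\text{ dyadic}}\mathbb E\,(D_{W,S}-\delta)_+^2.$$

**Proof:** We omit the subscript $S$. Let $\kappa_t=\tilde u_t-u_t\ge0$ be the amount removed by the cap, and let $R_t=\kappa_1+\dots+\kappa_t$.

The true likelihood ratio of $V_t$ under $P_S$ against $P_0$ obeys the same recursion without the cap. By induction it is at least $u_t$. Also $\mathbb E\tilde u_t=\mathbb Eu_{t-1}$, so $\mathbb Eu_m=1-\mathbb ER_m$. Therefore

$$\mathrm{TV}\le\mathbb E(1-u_m)_+=\mathbb E(1-u_m)+\mathbb E(u_m-1)_+\le\mathbb ER_m+\frac16.\tag{A.13}$$

It remains to bound $\mathbb ER_m$. We have $u_t=\mathbb E[u_{t-1}+\xi_t\mid V_t]-\kappa_t$. Induction using (A.12) gives

$$u_t=1+\mathbb E[\xi_1+\dots+\xi_t-R_t\mid V_t].\tag{A.14}$$

Define the random variable

$$\Gamma=\sum_{i=0}^{q-1}\ \max_{W\text{ dyadic},\,|W|=2^i}(D_W-\delta)_+.$$

The interval $(0,t]$ is a disjoint union of dyadic intervals, with at most one of each length. By (A.12), the sum of the $\xi$'s over each such interval $W$ can be replaced in (A.14) by $D_W$. On every outcome, these $D_W$ add up to at most $q\delta+\Gamma$. Hence

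$$u_t\le\frac{13}{12}+\mathbb E[\Gamma-R_t\mid V_t].$$

Now $\kappa_t$ is a function of $V_t$, and $u_t=7/6$ whenever $\kappa_t>0$. Multiplying by $\kappa_t$ and taking expectations gives

$$\frac1{12}\,\mathbb E\kappa_t\le\mathbb E[\kappa_t(\Gamma-R_t)].$$

Sum over $t$ and use $\sum_t\kappa_tR_t\ge R_m^2/2$. This yields

$$\frac1{12}\,\mathbb ER_m\le\mathbb E\big[R_m\Gamma-R_m^2/2\big]\le\frac12\,\mathbb E\Gamma^2.$$

By the Cauchy–Schwarz inequality, $\Gamma^2\le q\sum_W(D_W-\delta)_+^2$. Substituting in (A.13) proves the lemma. □

**Proof of Proposition 2.2:** Fix a dyadic interval $W$ with last element $r$, and partition the sample space by the value of $V_r$. There are at most $2^M$ cells, so the realized cell $A$ satisfies $\Pr(h(A)>M\ln2+x)\le e^{-x}$ for $x\ge0$. Hence $\mathbb Eh(A)\le cM$ and $\mathbb Eh(A)^k\le cM^k$.

Apply (A.7) to the typical cells and (A.6) to the others. Since $1/\delta\le cL$,

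$$\mathbb E\sum_S(D_{W,S}-\delta)_+^2\le cL^{5k+1}\rho^2|W|\big(M+(\rho^2M)^k\big).$$

The lengths of all the dyadic intervals add up to at most $qm$. Averaging Lemma 2.3 over $S$ gives the proposition. □

**Proof of Theorem 2:** Proposition 2.1 gives a detector with $K=\Theta(N^{d+1})$ and $\rho^2=\Theta(\varepsilon)$. If $m\ge N^{d+1}/\varepsilon$, there is nothing to prove. Otherwise $L=O(\ln(N/\varepsilon))$, and Proposition 2.2 gives

$$m\ge\frac{K}{cL^{5k+3}\rho^2\big(M+(\rho^2M)^k\big)}.$$

Together with (A.1), this is $m=\tilde\Omega(F)$. □

### A.5 Proof of Theorem 3

By Proposition 2.1 it suffices to consider a detector, and (A.1) gives $m=\Omega(1/\varepsilon)$. As before, we may assume $m<N^{d+1}/\varepsilon$.

Cut the database into $B=\lceil m/b\rceil$ consecutive blocks of length at most $b=\lceil1/(64\rho^2L)\rceil$. By (A.1), $B\le cm/b$. Let $\Pi$ list the state at the end of every block in every sweep. It determines the final state, and $H(\Pi)\le pMB$.

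The event $\{\Pi=\omega\}$ is a product $A_1(\omega)\times\dots\times A_B(\omega)$. Here $A_i(\omega)$ says that, in every sweep, block $i$ takes the listed entry state to the listed exit state. The blocks are therefore independent given $\Pi$, and

$$\sum_i\mathbb E\,h(A_i(\Pi))=H(\Pi)\le pMB.\tag{A.15}$$

*Bounded likelihood ratios.* Within each block, modify $P_S$ as follows. Draw records from $P_S$ until the running product of the factors $1+\rho\chi_S(X_t)$ exceeds 2, and from $P_0$ thereafter.

The modification has an effect only if some initial part of a block, of length less than $b$, has $\rho\sum_t\chi_S(X_t)>\ln2$. Under $P_S$ this sum has mean at most $1/(64L)$. Hoeffding's inequality and a union bound over positions show that the law of the database changes by at most $me^{-8L}\le1/100$ in total variation.

Let $\Lambda_{i,S}$ be the density of the modified block $i$. Then $\Lambda_{i,S}-1=\sum_t\xi_{t,S}$, with the sum taken over that block. The weight $u_{t-1,S}$ is the running product until it first exceeds 2, and is zero afterwards. Appendix A.3 thus applies to each block, with an exceptional event that depends only on that block.

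Put $D_{i,S}=\mathbb E[\Lambda_{i,S}\mid\Pi]-1$ and $\sigma_S^2=\sum_i\mathbb ED_{i,S}^2$. By (A.6), (A.8) and (A.15),

$$\frac1K\sum_S\sigma_S^2\le\frac{c\rho^2L^3(b+n^{k-1})\,pMB+\rho^2m}{K}\le\frac{cL^4\rho^2(1+\rho^2n^{k-1})\,pmM}{K}.\tag{A.16}$$

*Combining the blocks.* By conditional independence, the likelihood ratio of $\Pi$ under the modified law is $\prod_i(1+D_{i,S})$. We have $\mathbb ED_{i,S}=0$, and for $i\ne j$,

$$\mathbb E[(1+D_{i,S})(1+D_{j,S})]=\mathbb E[\Lambda_{i,S}\Lambda_{j,S}]=1.$$

So the $D_{i,S}$ are uncorrelated, and $\mathbb E|\sum_iD_{i,S}|\le\sigma_S$.

For any numbers $z_i\ge-1$,

$$\Big(1-\prod_i(1+z_i)\Big)_+\le\Big|\sum_iz_i\Big|+4\sum_iz_i^2.$$

This is immediate if $\sum_iz_i^2>1/4$. Otherwise it follows from $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence

$$\mathrm{TV}_S\le\frac1{100}+\sigma_S+4\sigma_S^2.$$

For a detector, the average of $\sigma_S^2$ is therefore bounded below by a positive constant. By (A.16),

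$$pmM\ge\frac{n^k}{cL^4\rho^2(1+\rho^2n^{k-1})}=\tilde\Omega\left(\frac1\varepsilon\min\left\{N^{d+1},\frac N\varepsilon\right\}\right).\qquad\square$$
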